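# Model Reuse with Reduced Kernel Mean Embeddings: Optimal Rates without Selector Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every model in a public pool has risk at most $\epsilon$ on its own task, and that a user's task is an unknown mixture of $s$ of these tasks. Can the user also reach risk $\epsilon$, given only $N$ unlabeled points and a reduced kernel mean embedding (RKME) of size $M$ for each task? Existing guarantees add the error of a selector that guesses which task generated a point. This error does not vanish when tasks overlap. We replace the selector by a convex assignment of points to models and prove the bound $\epsilon+O(\sqrt{s/N}+1/\sqrt M)$, with no separation or identifiability condition. A matching lower bound shows that the rate is minimax optimal. When the losses are dominated by squares of smooth functions, we obtain risk $O(\epsilon+s/N+1/M)$ up to logarithms.

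## 1 Introduction

A learnware [16] is a pre-trained model together with a specification, which lets later users decide when to apply the model without seeing its training data. Wu, Xu, Liu and Zhou [13] proposed the RKME of the training distribution as such a specification.

Their main theorem concerns the *instance-recurrent* case, in which the current task is a mixture of the $c$ solved tasks. If the losses lie in the reproducing kernel Hilbert space (RKHS), it bounds the user's risk by
$$\epsilon+\varepsilon_{\rm sel}+O(N^{-1/2}+M^{-1/2}).\tag{1}$$
Here $\varepsilon_{\rm sel}$ is the error of a selector trained to predict the task from which a point came. The Gram matrix of the specifications must be invertible, and the hidden constant depends on its least eigenvalue and on $c$. The later guarantee of Zhang et al. [15], surveyed in [18], also contains the selector's error.

When tasks overlap, no amount of data makes $\varepsilon_{\rm sel}$ small. But the origin of a point need not be recovered. It is enough that the points sent to a model *collectively* match its specification. This is a convex requirement, and the unknown true origins satisfy it approximately.

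Let $B$ bound the RKHS norms of the losses, and let $\delta$ be the accuracy of the specifications, which is of order $M^{-1/2}$. The contributions of this paper are:

- A parameter-free deployment procedure with expected risk at most $\epsilon+B(2\delta+\sqrt{s/N})$, and a high-probability version (Theorem 1). The selector error, the eigenvalue condition and the pool size all disappear from (1).
- The fast rate $\sqrt{\text{risk}}\le\sqrt\epsilon+\sqrt B\big(2\delta+\sqrt{s\log(1+3N/s)/N}\big)$ for losses dominated by squares (Theorem 2).
- Lower bounds against all procedures (Theorem 3). They match the first bound up to a constant. For $\delta\ge N^{-1/2}$ they hold with the Gaussian kernel and also match the second bound up to its logarithm.

Sections 2 and 3 give the background and the procedure. Section 4 contains the proofs, and Section 5 discusses earlier work.

## 2 Background

### 2.1 Kernel Mean Embeddings

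Let $k$ be a continuous positive semidefinite kernel on $\mathcal X\subseteq\mathbb R^d$ with $k(x,x)\le1$, and let $\mathcal H$ be its RKHS, which is separable. For a finite measure $Q$, write $Qu=\int u\,dQ$ and $\mu(Q)=\int k(x,\cdot)\,dQ(x)$. Then $Qu=\langle u,\mu(Q)\rangle$ for $u\in\mathcal H$. The empirical distribution $\widehat P$ of $n$ independent draws from $P$ satisfies
$$\mathbb E\|\mu(\widehat P)-\mu(P)\|^2\le1/n.\tag{2}$$

### 2.2 Root Discrepancy

For fast rates we assume $k=k_0^2$, where $k_0$ is a continuous kernel with RKHS $\mathcal G$. Every Gaussian kernel has this form. For $U,V\ge0$, put
$$\Gamma(U,V)=(\sqrt U-\sqrt V)_+^2=\sup_{0\le\theta<1}\Big(\theta U-\frac{\theta}{1-\theta}V\Big).\tag{3}$$
The second expression shows that $\Gamma$ is convex and positively homogeneous, hence subadditive. For nonnegative measures define
$$D_+(Q,R)=\sup_{\|h\|_{\mathcal G}\le1}\Gamma(Qh^2,Rh^2)^{1/2},\qquad D(Q,R)=\max\{D_+(Q,R),D_+(R,Q)\}.$$
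Both obey the triangle inequality. Since $\|h^2\|_{\mathcal H}\le\|h\|_{\mathcal G}^2$ and $\Gamma(U,V)\le|U-V|$,
$$D(Q,R)^2\le\|\mu(Q)-\mu(R)\|.\tag{4}$$

### 2.3 Concentration Tools

We use two published inequalities.

- **McDiarmid's inequality** [10]. Suppose a function $F$ of $n$ independent variables changes by at most $b$ when one variable changes. Then $F\le\mathbb EF+b\sqrt{n\log(1/\alpha)/2}$ with probability at least $1-\alpha$.
- **Tropp's inequality** [12, Lemma 3.4]. Independent bounded random symmetric matrices $A_j$ satisfy $\mathbb E\operatorname{tr}\exp\sum_jA_j\le\operatorname{tr}\exp\sum_j\log\mathbb Ee^{A_j}$.

## 3 Framework

### 3.1 Problem Formulation

Provider $i\in[c]$ has a distribution $P_i$ and a model $\widehat f_i$. Its loss against the unknown rule $f$ is $\ell_i(x)=L(\widehat f_i(x),f(x))\ge0$. She publishes the model and a reduced set $R_i$, which is a measure on $M$ weighted points. Her RKME is $\Phi_i=\mu(R_i)$. We treat models and specifications as fixed.

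The user observes independent unlabeled points $X_1,\dots,X_N$ from
$$P_t=\sum_iw_iP_i,$$
where $w$ lies in the simplex $\Delta^c$ and has at most $s$ nonzero entries. She knows neither $w$ nor $s$. The *task-recurrent* case of [13] is $s=1$.

A selector is a map $g:\mathcal X\to\Delta^c$. It applies model $i$ at $x$ with probability $g_i(x)$, so its risk is
$$\mathcal L(g)=P_t\sum_ig_i\ell_i.$$
If $L$ is convex in the prediction, the deterministic predictor $\sum_ig_i\widehat f_i$ does at least as well.

We work under one of two assumptions.

**(A1) Smooth losses.** For each $i$ there is $u_i\in\mathcal H$ with $\|u_i\|\le B$, $P_iu_i\le\epsilon$ and $\ell_i\le u_i$ $P_t$-almost everywhere. Moreover, $\|\Phi_i-\mu(P_i)\|\le\delta$.

**(A2) Square-dominated losses.** For each $i$ there is a finite sum $u_i=\sum_rh_{ir}^2$ with $\sum_r\|h_{ir}\|_{\mathcal G}^2\le B$, $P_iu_i\le\epsilon$ and $\ell_i\le u_i$ $P_t$-almost everywhere. Moreover, $R_i\ge0$ and $D(R_i,P_i)\le\delta$.

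The hypotheses of [13] give (A1) with $u_i=\ell_i$. Assumption (A2) covers the squared loss with residuals in $\mathcal G$. It also covers the 0–1 loss when model $i$ errs only where $|h_i|\ge1$, for some $h_i\in\mathcal G$ with $P_ih_i^2\le\epsilon$.

The following example shows why the procedure, and not only its analysis, has to change. Let $\mathcal X=[c]$, $k(x,x')=\mathbf 1[x=x']$ and $P_i(x)=(1+\mathbf 1[x=i])/(c+1)$. Take uniform weights and exact specifications. Let model $i$ err only at the point $i$, so that $\epsilon=2/(c+1)$ and $B=1$. The most accurate guess of the origin of $x$ is provider $x$, and following this guess has risk $1$. Theorem 1 gives risk at most $2/(c+1)+\sqrt{c/N}$.

### 3.2 Upload Phase

Under (A1), the upload phase is that of [13]. By (2), every distribution has an $M$-point approximation with embedding error at most $M^{-1/2}$. Suppose each provider approximates the empirical distribution of at least $N_0$ examples to this accuracy. By McDiarmid's inequality, with probability at least $1-\alpha$ one may take
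$$\delta=M^{-1/2}+\big(1+\sqrt{2\log(c/\alpha)}\big)N_0^{-1/2}.$$

Under (A2), the provider fits her reduced set in the distance $D$ instead. Lemma 3 shows that every distribution has an $M$-point approximation with $D^2\le3\log(2+6M)/M$. It also bounds the sampling error of her data. Our guarantees depend on the reduced sets only through $\delta$, so their points may be constructed freely.

### 3.3 Deployment Phase

An *assignment* of points $x_1,\dots,x_n$ is a matrix $\pi\in(\Delta^c)^n$, where $\pi_{ji}$ is the share of $x_j$ sent to model $i$. Put $\bar\pi_i=\frac1n\sum_j\pi_{ji}$. Under (A1) and (A2) respectively, we minimize
$$J_1(\pi)=\sum_{i=1}^c\Big\|\frac1n\sum_j\pi_{ji}k(x_j,\cdot)-\bar\pi_i\Phi_i\Big\|,$$
$$J_2(\pi)=\sum_{i=1}^c\ \sup_{\|h\|_{\mathcal G}\le1}\Gamma\Big(\frac1n\sum_j\pi_{ji}h(x_j)^2,\ \bar\pi_iR_ih^2\Big).$$

Both objectives are convex in $\pi$ and continuous in $(\pi,x_1,\dots,x_n)$. Let $\pi^*(x_1,\dots,x_n)$ be the minimizer of least Euclidean norm. It is measurable, being the limit as $\lambda\downarrow0$ of the unique minimizers of $J+\lambda\|\pi\|^2$. By uniqueness it is *equivariant*: permuting the points permutes its rows.

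> **Algorithm 1 (Deployment).**
> 1. To predict on the user's sample, route $X_j$ according to row $j$ of $\pi^*(X_1,\dots,X_N)$.
> 2. For a new point $x$, let $g^{(n)}(x)$ be the last row of $\pi^*(X_1,\dots,X_n,x)$. Use $\widehat g=g^{(N)}$.
> 3. For a high-probability guarantee, use instead the average $\bar g$ of $g^{(n-1)}$ over $N/2<n\le N$.

Step 1 solves a single program. Minimizing $J_1$ is a second-order cone program built from Gram matrices. For $J_2$, restricting $\theta$ in (3) to multiples of $\xi$ changes the objective by at most $\xi$. The result is a semidefinite program of size polynomial in $n,M,c$ and $1/\xi$.

Exact minimization is not essential. Running an approximate solver on randomly ordered points is equivariant on average, and its error is simply added to $J(\pi^*)$ below.

## 4 Theory

### 4.1 Instance-recurrent

The analysis has three steps:

1. Any assignment with a small objective has a small loss.
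2. The true origins of the points form an assignment with a small objective.
3. Equivariance carries the loss on the sample over to new points.

Generate $X_j$ by drawing $I_j\sim w$ and then $X_j\sim P_{I_j}$. Among the first $n$ points, let $n_i$ be the number with $I_j=i$, and let $\widehat P_i$ be their empirical distribution. Terms with $n_i=0$ are omitted from sums. Define
$$\pi^\circ_{ji}=\mathbf 1[I_j=i],\qquad T_n=\frac1n\sum_{j\le n}\sum_i\pi^*_{ji}(X_1,\dots,X_n)\,\ell_i(X_j).$$
A bar over a sequence indexed by $n$ denotes its average over $N/2<n\le N$. Fix $\alpha\in(0,1)$ and put $\zeta=\log(3/\alpha)$.

**Lemma 1 (Loss on the sample).** *Assume (A1) and use $J_1$. Let $W_n=\sum_i\frac{n_i}n\|\mu(\widehat P_i)-\mu(P_i)\|$. Then almost surely*
$$T_n\le\epsilon+B(2\delta+W_n),$$
*and $\mathbb EW_n\le\sum_i\sqrt{w_i/n}\le\sqrt{s/n}$.*

*Proof.* We have $\langle u_i,\Phi_i\rangle\le\epsilon+B\delta$. For every assignment, the reproducing property and Cauchy–Schwarz give
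$$\frac1n\sum_{j,i}\pi_{ji}u_i(X_j)\le\sum_i\bar\pi_i\langle u_i,\Phi_i\rangle+BJ_1(\pi)\le\epsilon+B\delta+BJ_1(\pi).$$
Next,
$$J_1(\pi^*)\le J_1(\pi^\circ)=\sum_i\frac{n_i}n\|\mu(\widehat P_i)-\Phi_i\|\le W_n+\delta.$$
Finally, condition on the indices and use (2) to get $\mathbb EW_n\le\frac1n\sum_i\mathbb E\sqrt{n_i}\le\sum_i\sqrt{w_i/n}$. ∎

The next lemma uses the leave-one-out argument of [5] and the two-martingale argument of [1].

**Lemma 2 (From the sample to new points).** *For either objective:*

1. *$\mathbb E\mathcal L(\widehat g)=\mathbb ET_{N+1}$.*
2. *Suppose that all $\ell_i\le B$ $P_t$-almost everywhere. Suppose also that $\bar T\le A$ with probability at least $1-\alpha/3$, for a constant $A>0$. Then, with probability at least $1-\alpha$,*
$$\sqrt{\mathcal L(\bar g)}\le\sqrt A+2\sqrt{B\zeta/N}.$$

*Proof.* Let $Y_n=\sum_ig_i^{(n-1)}(X_n)\ell_i(X_n)$. Let $\mathcal E_n$ be the $\sigma$-field generated by the unordered sample $\{X_1,\dots,X_n\}$ and by $X_{n+1},X_{n+2},\dots$. These fields decrease in $n$. Equivariance makes $Y_n$ measurable with respect to $\mathcal E_{n-1}$. By independence for the first identity below, and by exchangeability and equivariance for the second,
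$$\mathbb E[Y_n\mid X_1,\dots,X_{n-1}]=\mathcal L(g^{(n-1)}),\qquad\mathbb E[Y_n\mid\mathcal E_n]=T_n.$$
Taking $n=N+1$ proves part 1.

For a random variable $Y\in[0,1]$ and real $\theta$, convexity gives $\mathbb Ee^{\theta Y}\le\exp((e^\theta-1)\mathbb EY)$. Apply this conditionally to $Y_n/B$, first in increasing and then in decreasing order of $n$. For $\theta>0$, with sums over $N/2<n\le N$, we get
$$\mathbb E\exp\sum_n\frac{(1-e^{-\theta})\mathcal L(g^{(n-1)})-\theta Y_n}B\le1,\qquad\mathbb E\exp\sum_n\frac{\theta Y_n-(e^\theta-1)T_n}B\le1.$$
Put $b=2B\zeta/N$. By Markov's inequality, with probability at least $1-2\alpha/3$,
$$(1-e^{-\theta})\mathcal L(\bar g)\le\theta\bar Y+b\le(e^\theta-1)\bar T+2b.$$
If also $\bar T\le A$, then $\mathcal L(\bar g)\le e^\theta A+2b/(1-e^{-\theta})$. The deterministic choice $e^{-\theta}=\sqrt A/(\sqrt A+\sqrt{2b})$ makes this bound equal to $(\sqrt A+\sqrt{2b})^2$. ∎

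**Theorem 1 (Instance-recurrent bound).** *Assume (A1) and use $J_1$. Both $\mathbb ET_N$ and $\mathbb E\mathcal L(\widehat g)$ are at most*
$$\epsilon+B\Big(2\delta+\sum_i\sqrt{\frac{w_i}N}\Big)\le\epsilon+B\Big(2\delta+\sqrt{\frac sN}\Big).$$
*With probability at least $1-\alpha$,*
$$\mathcal L(\bar g)\le\epsilon+B\Big(2\delta+\sqrt{\frac{2s}N}+14\sqrt{\frac{\log(3/\alpha)}N}\Big).$$

*Proof.* The first claim follows from Lemma 1 and part 1 of Lemma 2.

For the second, write $nW_n=\sum_i\|\sum_{j\le n:I_j=i}(k(X_j,\cdot)-\mu(P_i))\|$. Replacing one pair $(X_j,I_j)$ removes one vector of norm at most $2$ and inserts another. It therefore changes $\bar W$ by at most $8/N$. By McDiarmid's inequality, the hypothesis of Lemma 2 holds with
$$A=\epsilon+B\big(2\delta+\sqrt{2s/N}+\sqrt{32\zeta/N}\big).$$
If $A>B$, the claim is trivial, because $\ell_i\le u_i\le B$. Otherwise $\zeta\le N$, and Lemma 2 gives $\mathcal L(\bar g)\le A+8B\sqrt{\zeta/N}$. Finally, $\sqrt{32}+8<14$. ∎

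The mixture assumption may be approximate. If $P_t=\sum_iw_iQ_i$ for arbitrary distributions $Q_i$, the same proof applies with the extra term $B\sum_iw_i\|\mu(Q_i)-\mu(P_i)\|$.

Since the procedure does not use $B$, smoothness can be dropped altogether in the limit.

**Corollary 1 (Arbitrary bounded losses).** *Let $k$ be Gaussian and use $J_1$. Fix tasks and models whose losses are bounded and measurable, with $P_i\ell_i\le\epsilon$. If $N\to\infty$ and $\max_i\|\Phi_i-\mu(P_i)\|\to0$, then $\limsup\mathbb E\mathcal L(\widehat g)\le\epsilon$.*

*Proof.* The Gaussian RKHS is dense in $L^1$ of every finite measure [11, Chapter 4]. Given $\xi>0$, choose $u_i\in\mathcal H$ with $\sum_{i'}P_{i'}|u_i-\ell_i|\le\xi$. The expectation bound of Theorem 1 did not use nonnegativity. It therefore applies to the functions $u_i$ in place of the losses, with $\epsilon+\xi$ in place of $\epsilon$. Returning to $\ell_i$ costs at most $c\xi$. Take the limit, and then let $\xi\to0$. ∎

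### 4.2 Fast Rates

We first need an analogue of (2) for $D$. The trace function used to avoid dimension factors comes from [7].

**Lemma 3 (Root discrepancy of a sample).** *The empirical distribution $\widehat P$ of $n\ge1$ independent draws from $P$ satisfies*
$$\mathbb Ee^{nD_+(\widehat P,P)^2}\le1+3n,\qquad\mathbb Ee^{nD_+(P,\widehat P)^2/3}\le1+3n.$$
*In particular, $\mathbb Ee^{nD(\widehat P,P)^2/3}\le2+6n$.*

*Proof.* By separability and monotone convergence, we may restrict $h$ to a subspace of $\mathcal G$ of finite dimension $p$. Let $\psi(x)\in\mathbb R^p$ be the projection of $k_0(x,\cdot)$ onto it. Put $Z_j=\psi(X_j)\psi(X_j)^\top$ and $\rho=\mathbb EZ_j$, so that $0\preceq Z_j\preceq I$ and $\operatorname{tr}\rho\le1$. For $|\theta|\le1$, let
$$S_\theta=\theta\sum_jZ_j-n(e^\theta-1)\rho.$$
Convexity of the exponential and operator monotonicity of the logarithm give
$$\log\mathbb Ee^{\theta Z_j}\preceq\log\big(I+(e^\theta-1)\rho\big)\preceq(e^\theta-1)\rho.$$
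Apply Tropp's inequality, treating the constant matrix as one summand. Since the trace exponential is monotone, $\mathbb E\operatorname{tr}e^{S_\theta}\le p$. With $\varphi(y)=e^y-1-y\ge0$, it follows that
$$\mathbb E\operatorname{tr}\varphi(S_\theta)\le-\mathbb E\operatorname{tr}S_\theta\le n\varphi(\theta)\le n(e-2)\theta^2.$$
Let $\Lambda_\pm=\sup_{l\ge0}\lambda_{\max}(S_{\pm2^{-l}})_+$. Summing over $l$ gives $\mathbb E\varphi(\Lambda_\pm)\le\frac43(e-2)n\le n$. Since $e^y\le2+2\varphi(y)$,
$$\mathbb Ee^{\Lambda_\pm}\le2+2n\le1+3n.$$

Now fix $\|h\|\le1$, and put $U=n\widehat Ph^2$ and $V=nPh^2$. Then $h^\top S_\theta h=\theta U-(e^\theta-1)V$.

Suppose $U>V$, and set $q=1-\sqrt{V/U}$. The function $F(\theta)=\theta-(e^\theta-1)(1-q)^2$ is concave. The inequality $e^q(1-q)\le1$ gives $F(q)\ge q^2$ and $F(2q)\ge q^2$. Some $2^{-l}$ lies in $[q,2q]$, so $\Lambda_+\ge q^2U=\Gamma(U,V)$.

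Suppose $V>U$. Set $q=1-\sqrt{U/V}$ and choose $\theta=2^{-l}\in(q/2,q]$. Then
$$\Lambda_-\ge V\big(1-e^{-\theta}-\theta(1-q)^2\big)\ge V(\theta q-\theta^2/2)\ge\tfrac38q^2V\ge\tfrac13\Gamma(V,U).$$
Taking suprema over $h$ finishes the proof. ∎

**Theorem 2 (Fast rate).** *Assume (A2), use $J_2$, and put $v_N=s\log(1+3N/s)/N$. Both $\sqrt{\mathbb ET_N}$ and $\sqrt{\mathbb E\mathcal L(\widehat g)}$ are at most*
$$\sqrt\epsilon+\sqrt B\,(2\delta+\sqrt{v_N}).$$
*With probability at least $1-\alpha$,*
$$\sqrt{\mathcal L(\bar g)}\le\sqrt\epsilon+\sqrt B\Big(2\delta+\sqrt{2v_N}+4\sqrt{\frac{\log(3/\alpha)}N}\Big).$$

*Proof.* Subadditivity and homogeneity of $\Gamma$ give $\Gamma(R_iu_i,P_iu_i)\le B\delta^2$. Hence $R_iu_i\le(\sqrt\epsilon+\sqrt B\delta)^2$. For every assignment, the same two properties give
$$\Gamma\Big(\frac1n\sum_{j,i}\pi_{ji}u_i(X_j),\ \sum_i\bar\pi_iR_iu_i\Big)\le BJ_2(\pi).$$
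Therefore $\sqrt{T_n}\le\sqrt\epsilon+\sqrt B\delta+\sqrt{BJ_2(\pi^*)}$.

Let $\Lambda_n=\sum_in_iD_+(\widehat P_i,P_i)^2$. By the triangle and Minkowski inequalities,
$$\sqrt{J_2(\pi^*)}\le\sqrt{J_2(\pi^\circ)}=\Big(\sum_i\frac{n_i}nD_+(\widehat P_i,R_i)^2\Big)^{1/2}\le\delta+\sqrt{\Lambda_n/n}.$$
Thus
$$T_n\le\big(\sqrt\epsilon+2\sqrt B\delta+\sqrt{B\Lambda_n/n}\big)^2,\tag{5}$$
and the right side is concave in $\Lambda_n$.

Given the indices, the groups are independent. Lemma 3 and the AM–GM inequality yield
$$\mathbb Ee^{\Lambda_n}\le\mathbb E\prod_i(1+3n_i)\le(1+3n/s)^s.$$
Hence $\mathbb E\Lambda_n\le nv_n$. The expectation bounds follow from (5), Jensen's inequality, Lemma 2 and $v_{N+1}\le v_N$.

Convexity also gives $\mathbb Ee^{\bar\Lambda}\le(1+3N/s)^s$. So $\bar\Lambda\le Nv_N+\zeta$ with probability at least $1-\alpha/3$. In (5), replace $1/n$ by $2/N$ and average over $n$. The hypothesis of Lemma 2 then holds with
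$$\sqrt A=\sqrt\epsilon+\sqrt B\big(2\delta+\sqrt{2v_N}+\sqrt{2\zeta/N}\big).$$
The claim follows because $\sqrt2+2<4$. ∎

With the reduced sets of Section 3.2 and enough provider data, the expected risk is
$$O\Big(\epsilon+B\,\frac{\log(1+M)}M+B\,\frac{s\log(1+3N/s)}N\Big).$$
The fast rate in $N$ does not require a new upload phase. By (4), an ordinary RKME with nonnegative weights and embedding error $\delta_0$ gives expected risk at most $3(\epsilon+4B\delta_0+Bv_N)$.

### 4.3 Lower Bounds

A *procedure* is any randomized map from the models, the specifications and $X_1,\dots,X_N$ to a predictor. It need not be a selector, and it may know $w$ and all numerical parameters. We consider two losses:

- the *cost-sensitive loss* on $\mathcal Y=[0,\infty)^c$, where $L(y',y)=y_i$ and $i$ is the first index minimizing $y'_i$;
- the squared Euclidean loss on $\mathcal Y=\mathbb R^2$.

The hard instances have $m$ *left* and $m$ *right* providers, all with equal weight. Each provider owns a finite set of *items*, and $o(a)$ denotes the owner of item $a$. The space $\mathbb R^d$ has one coordinate for each provider and one for each item. Two items $a,b$ on opposite sides define the point
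$$x(a,b)=e_{o(a)}+e_a+e_{o(b)}+e_b.$$
We use either the Gaussian kernel $k(x,x')=e^{-\|x-x'\|^2}$ on $\mathbb R^d$, or the affine kernel $(1+\langle x,x'\rangle)/5$ on a finite set.

**Lemma 4 (Specifications hide rare items).** *Let $P,P'$ be distributions on the points $x(a,b)$ under which the pair of owners has the same law. Suppose every item has probability at most $p$ under each of them. Then $\|\mu(P)-\mu(P')\|\le\sqrt{8p}$ for both kernels, and $D(P,P')\le\sqrt{8p}$ for the Gaussian kernel.*

*Proof.* List the left item first. On these points, the kernel $e^{-\gamma\|x-x'\|^2}$ equals
$$K\cdot\big(q+(1-q)\mathbf 1[a=a']\big)\big(q+(1-q)\mathbf 1[b=b']\big),\qquad q=e^{-2\gamma},$$
where $K$ is a $[0,1]$-valued kernel depending only on the owners. Expanding writes it as a sum $K_0+K_1$ of positive semidefinite kernels. Here $K_0$ depends only on the owners, and $0\le K_1\le\mathbf 1[a=a'\text{ or }b=b']$. The affine kernel splits in the same way.

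A function $h$ of norm at most $1$ therefore restricts to $h_0+h_1$, where $h_0$ depends only on the owners and $h_1$ has norm at most $1$ for $K_1$. The value $Ph_1^2$ is at most the spectral radius of the matrix $(K_1(x,x')P(x'))$. This is at most the largest row sum, which is at most $2p$.

Consequently, $Ph$ and $\sqrt{Ph^2}$ are within $\sqrt{2p}$ of $Ph_0$ and $\sqrt{Ph_0^2}$ respectively. The same holds for $P'$, and $h_0$ has the same law under both distributions. Apply this to $k$ for the first claim and to $k_0$ for the second. ∎

**Theorem 3 (Optimality).** *There is an absolute constant $\kappa>0$ with the following property. Let $B>0$, $0\le\epsilon\le\kappa B$, $0<\delta\le1$, $s\ge2$ and $N\ge1$, and put*
$$r=\min\{1,\ \delta+\sqrt{s/N}\}.$$
*For either loss and a sufficiently large dimension, every procedure fails in each of the following ways.*

- **(a)** *If $\delta\ge N^{-1/2}$, its expected risk is at least $\epsilon+\kappa Br$ on some instance of (A1) with the Gaussian kernel.*
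- **(b)** *If $\delta\ge N^{-1/2}$, its expected risk is at least $(\sqrt\epsilon+\kappa\sqrt B\,r)^2$ on some instance of (A2) with the Gaussian kernel.*
- **(c)** *For every $\delta$, its expected risk is at least $\epsilon+\kappa Br$ on some instance of (A1) with the affine kernel.*

*The reduced sets may have any size $M\ge4/\delta^2$ in (a) and (c), and any size with $3\log(2+6M)/M\le\delta^2/4$ in (b). For the cost-sensitive loss, $\ell_i=u_i$ everywhere.*

*Proof.* A hidden random *configuration* marks a set $S_i$ of $n$ items of each provider $i$ as *bad*. Her other items are *good*. A point $x(a,b)$ *belongs to* $i$ if one of its items is a good item of $i$ and the other is bad.

In case (c), $\mathcal X$ consists of all points $x(a,b)$ and all points $e_i-e_b$ with $b$ on the side opposite to $i$. The point $e_i-e_b$ also belongs to $i$. In every case, $P_i$ will be supported on points belonging to $i$.

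**Step 1: the functions $u_i$.** In the three cases, take respectively
$$u_i(x)=e^{4-\|x\|^2}\Big(\epsilon+\tau(1-x_i)^2+\tau\sum_{a\in S_i}x_a^2\Big),$$
$$u_i=h_i^2,\qquad h_i(x)=e^{2-\|x\|^2/2}\Big(\sqrt\epsilon+\tau(1-x_i)+\tau\sum_{a\in S_i}x_a\Big),$$
$$u_i(x)=\epsilon+\tau\Big(2-2x_i+\sum_{a\in S_i}x_a\Big).$$
All three are nonnegative on $\mathcal X$. Put $\omega=\tau$ in (a) and (c), and $\omega=2\tau\sqrt\epsilon+\tau^2$ in (b). At a point belonging to provider $I$,
$$u_I=\epsilon,\qquad u_i\ge\epsilon+\omega\quad(i\ne I).\tag{6}$$
In particular, $P_iu_i=\epsilon$.

In the RKHS of $e^{-\gamma\|x-x'\|^2}$, the functions $x^\nu e^{-\gamma\|x\|^2}$ are orthogonal with squared norms $\nu!/(2\gamma)^{|\nu|}$ [11, Section 4.4]. Hence, for an absolute constant $C\ge1$, we have $\|u_i\|\le C(\epsilon+\tau\sqrt n)$ in (a) and $\|h_i\|_{\mathcal G}\le C(\sqrt\epsilon+\tau\sqrt n)$ in (b). The first bound also holds in (c), where the norm is at most $\sqrt5$ times the Euclidean norm of the coefficients.

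Set $\tau=B/(2C\sqrt n)$ in (a) and (c), and $\tau=\sqrt B/(2C\sqrt n)$ in (b). The norm conditions then hold whenever $\epsilon\le B/(4C^2)$.

**Step 2: reduction to guessing a side.** Let a fresh point $X\sim P_t$ belong to $I$. We will arrange two properties:

- **(i)** For each $i$, the versions of $P_i$ under any two configurations are within distance $\delta/2$. The distance is the embedding distance in (a) and (c), and $D$ in (b).
- **(ii)** Every guess of the side of $I$ from $X_1,\dots,X_N,X$ errs with probability at least $1/8$.

Fix a reference configuration, and let $R_i$ be a $\delta/2$-accurate reduced set for its $P_i$. Such a set exists by (2) or Lemma 3. By (i), these same specifications are $\delta$-accurate in every configuration.

For the cost-sensitive loss, let $f=(u_1,\dots,u_c)$ and $\widehat f_i\equiv\mathbf 1-e_i$. Then $\ell_i=u_i$, and the models reveal nothing about the configuration. Every prediction selects an index. By (6) and (ii), the average risk is at least $\epsilon+\omega/8$.

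For the squared loss, let left models output $(0,0)$ and right models output $(\sqrt\omega,0)$. On points belonging to $I$, let
$$f=\big(\sqrt\omega\,\mathbf 1[I\text{ is right}],\ \sigma\sqrt\epsilon\big),$$
where $\sigma$ is an independent hidden fair sign. Elsewhere let $f=0$. By (6), $\ell_i\le u_i$ on the support of $P_t$. The second coordinate costs any predictor at least $\epsilon$ on average. The first costs at least $\omega/4$ whenever rounding it to $\{0,\sqrt\omega\}$ gives the wrong side.

For either loss, some instance therefore has expected risk at least $\epsilon+\omega/32$. In (b), this is at least $(\sqrt\epsilon+\tau/32)^2$. It remains to achieve (i) and (ii) with $n^{-1/2}\ge r/20$. One of the next two constructions does so.

**Step 3: the specification term.** Take $m=1$ and $n=\lceil32/\delta^2\rceil$, so that $n^{-1/2}\ge\delta/6$. The two providers own items $a_1,\dots,a_{2n}$ and $b_1,\dots,b_{2n}$. Choose a uniformly random $n$-subset $S\subset[2n]$. Mark $a_l$ bad for $l\in S$, and $b_l$ bad for $l\notin S$.

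Let $P_i$ be uniform on the $n$ points $x(a_l,b_l)$ that belong to $i$. Lemma 4 with $p=1/n$ gives (i). The mixture $P_t$ does not depend on $S$, so every guess errs with probability $1/2$.

**Step 4: the sample term.** Take $m=\lfloor s/2\rfloor$ and $n=\lceil32N/m\rceil$, so that $n^{-1/2}\ge\frac1{10}\min\{1,\sqrt{s/N}\}$. Each provider has $n$ bad items and $n'=\max\{mn,\lceil4/\delta^2\rceil\}$ good items. The bad sets are uniform and independent.

To sample from $P_i$, draw a uniform good item $a$ of $i$. Independently draw $b$ uniformly from the $mn$ bad items on the opposite side. In (a) and (b), output $x(a,b)$. In (c), output $x(a,b)$ or $e_i-e_b$ according to a fair coin.

In (a) and (b), Lemma 4 applies with $p=1/(mn)\le1/(32N)\le\delta^2/32$, which gives (i). In (c), the mean of $P_i$ is
$$e_i+\tfrac12\mathbb Ee_{o(b)}+\tfrac12\mathbb Ee_a.$$
Only the last term depends on the configuration, and its norm is $1/(2\sqrt{n'})\le\delta/4$. This gives (i) again.

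To prove (ii), reveal the pairs $(a,b)$ behind the $N$ sample points, including which items are good. All configurations consistent with this information have the same likelihood. Thus each provider's remaining bad items are uniform among her unseen items, independently across providers.

Let $p_i$ and $q_i$ be the fractions of provider $i$'s good and bad items that are unseen. At most $N$ items of each kind were seen, so
$$\sum_i\big[(1-p_i)+(1-q_i)\big]\le2N/n.$$

Consider cases (a) and (b), and fix a left provider $i$ and a right provider $i'$. The event that $X$ consists of unseen items of $i$ and $i'$, and belongs to $i$, has conditional probability $p_iq_{i'}/(2m^2)$. The corresponding event in which it belongs to $i'$ has probability $q_ip_{i'}/(2m^2)$. Given either event, $X$ is uniform on the same set of unseen pairs. Every guess therefore errs with probability at least
$$\frac1{2m^2}\sum_{i,i'}\min\{p_iq_{i'},q_ip_{i'}\}\ge\frac1{2m^2}\sum_{i,i'}(p_i+q_i+p_{i'}+q_{i'}-3)\ge\frac12\Big(1-\frac{2N}{mn}\Big)\ge\frac14.$$
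In (c), the coin halves these probabilities. This proves (ii). ∎

Theorems 1 and 3(c), together with the trivial bound $\mathcal L\le B$, determine the minimax rate. In the parameter range of Theorem 3, the optimal worst-case risk under (A1), over all bounded kernels, is
$$\epsilon+\Theta\big(B\min\{1,\ \delta+\sqrt{s/N}\}\big).$$
With $\delta=2/\sqrt M$, part (a) gives the same conclusion for the Gaussian kernel alone whenever $4\le M\le4N$. These lower bounds concern specifications of a given accuracy. They do not cover providers who deliberately encode other information in their reduced sets.

### 4.4 Regression with Retraining

For the squared loss, Theorem 3 uses losses that are smoothly dominated only on the support of $P_t$. If the residuals themselves are smooth everywhere, training a new model removes even the dependence on $s$.

Let $\widehat P$ be the user's empirical distribution, and write $R_v=\sum_iv_iR_i$. Choose $\widehat w\in\Delta^c$ to minimize $D_+(\widehat P,R_v)$ over $v$. Then choose $\widetilde f$ to minimize $\sum_i\widehat w_iR_i(\widetilde f-\widehat f_i)^2$ over $\mathcal F=\{\widehat f_1-h:\|h\|_{\mathcal G}^2\le B\}$.

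**Proposition 1.** *Let $L(y',y)=(y'-y)^2$. Suppose (A2) holds with $u_i=h_i^2$, where $h_i=\widehat f_i-f$. With probability at least $1-\alpha$,*
$$\sqrt{P_t(\widetilde f-f)^2}\le\sqrt\epsilon+\sqrt B\Big(3\delta+7\sqrt{\frac{\log((2+6N)/\alpha)}N}\Big).$$

*Proof.* The set $\mathcal F$ is convex and contains $f$. The function $\widetilde f$ is the projection of $(i,x)\mapsto\widehat f_i(x)$ onto $\mathcal F$ in $L^2$ of the measure $\widehat w_iR_i(dx)$. Projection does not increase the distance to $f$, so
$$R_{\widehat w}(\widetilde f-f)^2\le\sum_i\widehat w_iR_ih_i^2\le(\sqrt\epsilon+\sqrt B\delta)^2.$$
Convexity of $\Gamma$ gives $D_+(P_t,R_w)\le\delta$. By the choice of $\widehat w$,
$$D_+(P_t,R_{\widehat w})\le D_+(P_t,\widehat P)+D_+(\widehat P,R_w)\le2D(\widehat P,P_t)+\delta.$$
Since $\|\widetilde f-f\|_{\mathcal G}\le2\sqrt B$, the root risk is at most $\sqrt\epsilon+\sqrt B(3\delta+4D(\widehat P,P_t))$. Lemma 3 and Markov's inequality finish the proof, as $4\sqrt3<7$. ∎

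## 5 Related Work

The two-phase framework and the RKME specification are due to Wu et al. [13]. Zhang et al. [15] extended it to tasks with unseen parts. Their bound for the 0–1 loss is $\epsilon$ plus the error of predicting a point's origin; see also [18]. That bound needs no smoothness of the loss, but it stays away from $\epsilon$ when tasks overlap. Corollary 1 reaches $\epsilon$ for the same loss.

In multiple-source adaptation, Mansour, Mohri and Rostamizadeh [9] showed that weighting model $i$ by $w_i\,dP_i/dP_t$ achieves risk $\epsilon$. The observation that soft weights make overlap harmless is theirs. Methods built on it use source densities or estimates of them [6, 14], or a domain classifier trained on source data [3]. In particular, the convex program of Zemer, Mansour and Fine [14] takes pointwise source likelihoods as input and yields an a posteriori certificate. Theorems 1 and 2 use only the reduced sets and give a priori rates that do not depend on the dimension.

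Matching a reweighted sample to an embedding goes back to kernel mean matching [8]. The objective $J_1$ is a barycentric weak transport cost in the sense of [4], taken in feature space with one marginal left free. Balsubramani and Freund [2] combine classifiers by optimizing a worst-case loss on unlabeled points, given bounds on their errors on those same points. The conversion in Lemma 2 follows Aden-Ali et al. [1]. The retraining in Section 4.4 is a form of learning from model outputs [17]. To our knowledge, the risk bounds for RKME reuse and the lower bounds proved here are new.

## 6 Conclusion

Models can be reused from RKME specifications without identifying the origin of any point. Matching each model's share of the data to its specification gives the minimax optimal excess risk $B(\delta+\sqrt{s/N})$, and square-dominated losses admit fast rates.

Two questions remain open. One is whether the logarithm in Theorem 2 is necessary. The other is whether the Gaussian kernel allows better rates when specifications are much more accurate than $N^{-1/2}$.
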